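# Minimax rates for time-varying degree parameters when nodes switch communities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a time-varying degree-corrected stochastic block model with $n$ nodes, $T\le n$ snapshots and average degree of order $\lambda\le1$. If the memberships are given, degree parameters of Hölder smoothness $\beta$ can be smoothed over time with effective sample size $T\lambda$. We study what happens when the memberships are unknown and switch freely. Fix $K\ge2$ communities. For almost every connectivity matrix and vector of community proportions, we prove that the minimax mean-squared error at a given node is at least of order $\min\{1,(T\lambda^r)^{-2\beta/(2\beta+1)}\}$. The integer $r$ is defined by a linear programme over rooted trees. It equals $2$ for $K=2$ and grows like $\log K/\log\alpha$, where $\alpha\approx2.9558$ is Otter's constant. The bound is attained if the proportions are known, the parameters stay in a small fixed neighbourhood of known values, and $n$ exceeds $T\log n$ by a fixed power of $1/\lambda$. Under the same conditions, for two communities with positive definite connectivity, the error averaged over nodes has exact order $\min\{1,(T\lambda)^{-2\beta/(4\beta+1)},(T\lambda^2)^{-2\beta/(2\beta+1)}\}$.

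**Keywords:** Dynamic network, Degree correction, Minimax lower bound, Incidental parameters, Rooted trees.

## 1 Introduction

In a network observed repeatedly over time, a node may change both its level of activity and the group to which it belongs. The degree-corrected stochastic block model (DCSBM) of Karrer and Newman (2011) represents activity by a degree parameter and the group by a community label. When single snapshots are sparse, the degree parameters can only be estimated by pooling information over time.

Li, von Sachs and Pircalabelu (2024) introduced a time-varying DCSBM and estimated it by kernel smoothing. With $T$ snapshots of average degree $\lambda$, their Theorem 1 bounds the mean-squared error of the degree parameters by a multiple of $h^4+(T\lambda h)^{-1}$. The best bandwidth $h$ gives $(T\lambda)^{-4/5}$. We call this the oracle rate, because the theorem takes the memberships as given. Their Remark 5 proposes to substitute estimated memberships, and their model is intended to let all nodes change community freely between time points. We ask whether any estimator retains the oracle rate under such switching.

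Lower bounds for degree parameters are known for a single network. Jiang and Fan (2024) treat mixed membership models with diverging degrees, and Feng et al. (2026) treat the sparse $\beta$-model. For dynamic networks, Pensky (2019) obtained minimax rates for the connection probabilities, and Lee, Li and Rothman (2026) smooth probabilities that vary regularly in time. Counts of small trees have been used to identify block models (Bickel, Chen and Levina, 2011), and rooted motif counts to identify latent positions in a dense graph (Sogan and Rebafka, 2026). Otter's constant appears, through a different mechanism, in tests for correlation between graphs (Mao et al., 2024). To our knowledge, the effect of unknown switching labels on the estimation of degree parameters has not been determined.

The labels are incidental parameters in the sense of Neyman and Scott (1948). A node can offset a higher degree parameter by spending more time in a less connected community. This is revealed only by larger patterns around the node, and a pattern with $k$ edges occurs in a fraction of order $\lambda^k$ of the snapshots. Our lower bounds turn this observation into a moment matching argument, a method used by Lepski, Nemirovski and Spokoiny (1999) and, at low signal-to-noise ratio, by Bandeira, Niles-Weed and Rigollet (2020).

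We make three contributions, for $\lambda\le1$, $T\le n$ and almost every connectivity matrix and vector of proportions. Firstly, we show that the effective sample size for a given node is at most $T\lambda^r$. The exponent $r\ge2$ is explicit, and we locate it to within one by comparing $K$ with the number of rooted trees. Secondly, we show that the oracle rate is also out of reach on average over nodes when $\lambda\to0$ and $T\lambda\to\infty$. This remains true if labels can change only every $\ell$ time points, provided $\ell\lambda\to0$. Lastly, we give upper bounds for free switching, when the proportions are known, the parameters are close to known values and $n$ is large enough. They match the nodewise bound for every $K$. For positive definite connectivity, they match the averaged bound for infinitely many $K$, including $K=2$.

Section 2 sets out the model and Section 3 defines the exponent $r$. Section 4 contains the minimax bounds, and Section 5 discusses their scope. The proofs are in the Appendix.

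## 2 Time-varying degree-corrected models with free switching

### 2.1 Model and assumptions

We observe symmetric adjacency matrices $A^1,\dots,A^T$ without self-loops. The variables $A^t_{ij}$, for $i<j$ and $t\le T$, are independent Bernoulli with means

$$P^t_{ij}=\rho\,\theta_i^t\theta_j^t\,W^t_{c_i^tc_j^t},\qquad \theta_i^t=\theta_i(t/T),\qquad c_i^t\in\{1,\dots,K\}.\tag{1}$$

Write $\lambda=n\rho$. Throughout, $\lambda\le1$, $T\le n$ and $n$ is sufficiently large. Any other fixed upper bound on $\lambda$ can be absorbed into $W^t$.

Fix $K\ge2$, a symmetric $K\times K$ matrix $W$ with positive entries, and a positive probability vector $\pi$. Fix also $\beta,L>0$ and $0<b\le1/2$, and put $\bar\beta=\lceil\beta\rceil-1$.

**Assumption 1** (Degree curves). *Each $\theta_i$ maps $[0,1]$ into $[1-b,1+b]$. Its derivatives of orders $1,\dots,\bar\beta$ are bounded by $L$, and $\theta_i^{(\bar\beta)}$ is $(\beta-\bar\beta)$-Hölder with constant $L$.*

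**Assumption 2** (Connectivity). *Each $W^t$ is symmetric and nonnegative, and its entries are within $b$ of those of $W$.*

**Assumption 3** (Community sizes and normalisation). *Let $\mu^t_{a,k}=n^{-1}\sum_{i:c_i^t=a}(\theta_i^t)^k$. For all $a$, all $t$ and $k\in\{0,1\}$,*
$$|\mu^t_{a,k}-\pi_a|\le\eta_n:=3\sqrt{(\log n)/n}.$$

There is no other restriction on the labels.

**Remark 1.** Li et al. (2024) normalise the degree parameters to average exactly one in each community. This is generally destroyed when a single node switches, so we allow a tolerance, as do Gao et al. (2018). Dividing each $\theta_i^t$ by its community average, and rescaling $W^t$ accordingly, restores the exact normalisation. This leaves the law of the data unchanged and moves $\theta_i^t$ by $O(\eta_n)$.

**Remark 2.** The formal smoothness assumption of Li et al. (2024) concerns the products in (1). It allows $P^t_{ij}$ to move by $O(\rho/T)$ in one step, whereas a switch typically moves it by order $\rho$. We assume smoothness of the degree curves only, which permits the switching described in their introduction and used in their simulations. Our results limit extensions of their theorems and do not contradict them.

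### 2.2 Minimax risks

For a fixed time point $t_0$, define

$$\mathcal R_{\rm node}=\inf_{\hat\theta}\sup\,\mathbb E(\hat\theta_1-\theta_1^{t_0})^2,\qquad \mathcal R_{\rm av}=\inf_{\hat\theta}\sup\,\frac1n\,\mathbb E\|\hat\theta-\theta^{t_0}\|^2 .$$

The suprema are over all parameters satisfying Assumptions 1–3. Estimators may use $\rho,W,\pi,\beta,L$ and $b$. The second loss is that of Li et al. (2024), and $\mathcal R_{\rm av}\le\mathcal R_{\rm node}$ by symmetry. Constants $c,C$, and those implied by $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on $K,W,\pi,\beta,L,b$.

If the labels and $W^t$ were known, the degree of node $i$ divided by $\lambda(W^t\pi)_{c_i^t}$ would have mean $\theta_i^t+O(\eta_n)$ and variance $O(1/\lambda)$. Local polynomial smoothing would then give the oracle rate $(T\lambda)^{-2\beta/(2\beta+1)}$, up to $O(\eta_n^2)$.

## 3 Rooted trees and the order of the model

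For a rooted tree $F$, taken up to isomorphism, let $e(F)$ be its number of edges and $d(F)$ the degree of its root. Let $S_k$ count the rooted trees with at most $k$ edges, so that $S_0,S_1,\ldots=1,2,4,8,17,37,85,\ldots$. Define $s\ge2$ by

$$S_{s-1}\le K<S_s .$$

For a community $a$, put

$$g_F(a)=\sum_{c}\ \prod_{uv\in E(F)}W_{c_uc_v}\prod_{v\ne\text{root}}\pi_{c_v},\tag{2}$$

where $c$ ranges over the labellings of $F$ that give the root label $a$. For the single edge this is $w_a=(W\pi)_a$. Suppose that a node has label $a$ and degree parameter $\theta$, while all other degree parameters are one. The expected number of embeddings of $F$ at that node is then approximately $\lambda^{e(F)}\theta^{d(F)}g_F(a)$.

Call $F$ *planted* if $d(F)=1$. Let $\mathcal Y_k$ be the set of planted trees with at most $k$ edges, so that $|\mathcal Y_k|=S_{k-1}$. Every rooted tree arises in a unique way by gluing planted trees at their roots, and $g_F$ is multiplicative under gluing. We therefore assign a variable $y_F$ to each planted tree, and identify a rooted tree $F$ with a monomial of degree $d(F)$.

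Let $V_k$ be the span of the rooted trees with at most $k$ edges. The value of the monomial $F$ at the point $x_a=(g_{F'}(a))_{F'\text{ planted}}$ is $g_F(a)$. Let $D$ be the Euler operator, $DF=d(F)F$.

**Definition 1** (Order). *The order $r=r(W,\pi)$ is the least $k$ for which some $f\in V_k$ satisfies*
$$f(x_a)=0\quad\text{and}\quad Df(x_a)>0\qquad\text{for all }a=1,\dots,K.\tag{3}$$

Condition (3) is a linear feasibility problem. It says that $v\mapsto f(v\theta x_a)$ crosses zero upwards at $v=1/\theta$, whatever the label $a$. Thus $f$ provides an estimating equation that needs no labels.

**Proposition 1** (Generic order). *For Lebesgue-almost every $(W,\pi)$, the following hold.*

*(a) $W$ is invertible. The map $f\mapsto(f(x_a))_a$ is injective on $V_{s-1}$ and sends $V_s$ onto $\mathbb R^K$.*

*(b) $r\in\{s,s+1\}$, and $r=s$ if $2K\le S_s$.*

*(c) If $r=s+1$, then $f\mapsto(f(x_a),Df(x_a))_a$ is injective on $V_s$. Moreover, there are $p,q\in\mathbb R^K$, with all $p_a>0$, such that $\sum_a\{p_aDf(x_a)+q_af(x_a)\}=0$ for every $f\in V_s$.*

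*Proof.* We compute the generic ranks by adding one community at a time, and then apply a theorem of the alternative. See Appendix A. □

We call $(W,\pi)$ *regular* if (a)–(c) hold. For $K=2$, it suffices that $\det W\ne0$ and $w_1\ne w_2$. The first values are as follows.

| $K$ | 2 | 3 | 4 | 5–7 | 8 | 9–16 | 17, 18 |
|---|---|---|---|---|---|---|---|
| $s$ | 2 | 2 | 3 | 3 | 4 | 4 | 5 |
| $r$ | 2 | 2 or 3 | 3 | 3 or 4 | 4 | 4 or 5 | 5 |

By Otter (1948), $S_k\sim C\alpha^kk^{-3/2}$ with $\alpha\approx2.9558$. Hence $r\sim\log K/\log\alpha$ as $K$ grows, and $2K\le S_s$ holds for infinitely many $K$.

**Remark 3.** Both alternatives in (b) can occur. Take $K=3$, uniform $\pi$ and $W=3\{\mathbf 1\mathbf 1^\top+\mathrm{diag}(\kappa,\kappa+1,\kappa+2)\}$. Let $y_1,y_2$ denote the planted paths with one and two edges. Up to scale, the only element of $V_2$ vanishing at all $x_a$ is $f=y_1^2-3y_1-y_2+3\kappa+12$. The values $Df(x_a)$ are $(1,10,21)$ for $\kappa=1$ and $(-3,4,13)$ for $\kappa=0$. Regular pairs near these two models therefore have orders $2$ and $3$, respectively.

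## 4 Minimax rates for the degree parameters

### 4.1 Lower bounds

The lower bounds hold for every fixed $b$. They also cover labels that switch rarely.

**Theorem 1** (Lower bounds). *Let $(W,\pi)$ be regular. Let $\ell$ divide $T$, and suppose that $\Lambda=\ell\lambda\le1$. Then*
$$\mathcal R_{\rm node}\gtrsim\min\Big\{1,\ (T\lambda\Lambda^{r-1})^{-\frac{2\beta}{2\beta+1}}\Big\},\tag{4}$$
$$\mathcal R_{\rm av}\gtrsim\min\Big\{1,\ (T\lambda)^{-\frac{2\beta}{4\beta+1}},\ (T\lambda\Lambda^{s-1})^{-\frac{2\beta}{2\beta+1}}\Big\}.\tag{5}$$
*Both bounds hold even if it is known that $W^t=W$ for all $t$ and that the labels are constant on each of the $T/\ell$ consecutive blocks of $\ell$ time points.*

*Proof.* We raise the degree parameter of a node and change the law of its label so that the expected counts of all small trees are preserved. See Appendix B. □

Free switching corresponds to $\ell=1$. The middle term of (5) arises because many nodes are perturbed at once. Two nodes perturbed by $\delta$ change their connection probability by a relative amount of order $\delta^2$, and the aggregated network eventually reveals this.

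### 4.2 Upper bounds

**Theorem 2** (Upper bounds). *Let $(W,\pi)$ be regular. There is $b_0>0$, depending only on $(W,\pi)$, such that the following hold whenever $b\le b_0$ and*
$$n\lambda^{6s+6}\ge T\log n.\tag{6}$$

*(a) $\mathcal R_{\rm node}\lesssim\min\{1,(T\lambda^r)^{-2\beta/(2\beta+1)}\}$.*

*(b) If $W$ is positive definite, then $\mathcal R_{\rm av}\lesssim\min\{1,(T\lambda)^{-2\beta/(4\beta+1)}\}$.*

*Proof.* Part (a) solves a local polynomial version of the estimating equation given by (3). Part (b) projects a noisy estimate from one snapshot onto the leading eigenvectors of the aggregated network. Neither estimates any label. See Appendix C. □

Taking $\ell=1$ in Theorem 1 and using $\mathcal R_{\rm av}\le\mathcal R_{\rm node}$ gives the exact rates.

**Corollary 1** (Minimax rates). *Under the conditions of Theorem 2,*
$$\mathcal R_{\rm node}\asymp\min\Big\{1,\ (T\lambda^r)^{-\frac{2\beta}{2\beta+1}}\Big\}.$$
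*If also $W$ is positive definite and $r=s$, then*
$$\mathcal R_{\rm av}\asymp\min\Big\{1,\ (T\lambda)^{-\frac{2\beta}{4\beta+1}},\ (T\lambda^r)^{-\frac{2\beta}{2\beta+1}}\Big\}.$$

Under the conditions of Theorem 2, and with $T\lambda\to\infty$, the oracle rate is therefore attainable in either loss if and only if $\lambda$ stays bounded away from zero. Bounded degrees are enough, and recovery of the labels is not required.

Consider two communities, positive definite $W$ and $\beta=2$. The oracle rate $(T\lambda)^{-4/5}$ becomes

$$\mathcal R_{\rm av}\asymp\begin{cases}(T\lambda^2)^{-4/5},&T^{-4/13}\le\lambda\le1,\\ (T\lambda)^{-4/9},&T^{-1}\le\lambda\le T^{-4/13}.\end{cases}$$

For $T^{-1}\ll\lambda\lesssim T^{-1/2}$, the degree parameters can be estimated consistently on average, but no estimator is uniformly consistent at a prescribed node.

**Remark 4.** If all $w_a$ are equal, then $r=1$ and the pair is not regular. The loss established here is thus absent from the balanced symmetric model that is common in simulation studies.

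## 5 Conclusion and discussion

For regular models, unknown switching labels reduce the effective sample size at a node from $T\lambda$ to $T\lambda^r$. The exponent is the number of edges that a label-free estimating equation must use.

The upper bounds require known proportions, a small neighbourhood and condition (6), whose power of $\lambda$ we have not optimised. We have not determined the averaged rate in general when $r=s+1$ or when $W$ is indefinite. We also have no matching upper bound for $\ell>1$, and we do not treat Markov switching at a prescribed rate.

# Appendix

## A Proofs of results in Section 3

In this section, the entries of the symmetric matrix $W$ and of $\pi$ are unconstrained real variables. *Generic* means outside the zero set of a nonzero polynomial. *Evaluation* is the map $f\mapsto(f(x_a))_a$, and $J$ is the map $f\mapsto(f(x_a),Df(x_a))_a$. We write $y$ for the single edge. If $F^+$ is obtained by attaching a new root to the root of $F$, then

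$$g_{F^+}=W\,\mathrm{diag}(\pi)\,g_F.\tag{A.1}$$

We use three observations.

**(O1)** One example suffices to bound a generic rank from below. In the basis of trees, all minors are homogeneous in $\pi$. Generic rank statements therefore also hold for almost every probability vector $\pi$.

**(O2)** Permuting the communities permutes the minors. Suppose that evaluation is generically injective on a span $U$ of trees. Then all its maximal minors are nonzero polynomials. So, generically, each nonzero element of $U$ vanishes at no more than $\dim U-1$ of the points $x_a$.

**(O3)** Suppose that evaluation is injective on $V_{k-1}$ and that all $\pi_a\ne0$. Add a community with $\pi_{K+1}=0$. The old points do not change. By (A.1), a suitable new row of $W$ gives $x_{K+1}$ any prescribed coordinates in $\mathbb R^{\mathcal Y_k}$. We call this adding a free point. A related construction shows the independence of the elementary weights of Runge–Kutta methods (Butcher, 2016).

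**Lemma A.1** (Generic ranks).

*(i) Evaluation on $V_k$ has generic rank $\min(K,S_k)$.*

*(ii) Let $U$ be spanned by finitely many monomials in the variables of $\mathcal Y_k$. Suppose that, for some $j\ge0$, it contains $y^jy_F$ for all $F\in\mathcal Y_k$. If $K\ge S_{k-1}$, then evaluation on $U$ has generic rank $\min(K,\dim U)$.*

*(iii) If $k\ge2$ and $K\ge S_{k-1}$, then $J$ has generic rank $\min(2K,S_k)$ on $V_k$.*

*Proof.* **Step 1: parts (i) and (ii).** We use induction on $k$. Part (i) is trivial for $k=0$. Assume (i) for $k-1$.

If $K=S_{k-1}$, the vectors $g_F$ with $e(F)\le k-1$ generically form a basis of $\mathbb R^K$. By (A.1), so do the evaluations of the monomials $y^jy_F$, $F\in\mathcal Y_k$. This proves (ii) for $K=S_{k-1}$. To pass from $K$ to $K+1$, take a nonzero element of the kernel, if there is one, and add a free point at which it does not vanish. The rank increases by one, which proves (ii).

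Part (i) for $k$ follows from $V_{k-1}\subset V_k$ when $K\le S_{k-1}$, and from (ii) otherwise.

**Step 2: homogeneous parts.** Let $V_{k,d}$ be the homogeneous part of $V_k$ of degree $d\ge1$. We claim that $\dim V_{k,d}\le S_{k-1}$.

Deleting the root of a tree in $V_{k,d}$ leaves a forest of $d$ rooted trees with at most $k$ vertices in total. Choose a smallest tree of this forest, and attach the other $d-1$ trees to its root. The result has at most $k-1$ edges. The attached trees are its $d-1$ largest branches, strictly larger than all others, so the forest can be recovered. This proves the claim.

Part (ii) applies to $V_{k,d}$ with the variables of $\mathcal Y_{k-d+1}$ and $j=d-1$. Evaluation on $V_{k,d}$ is therefore generically injective whenever $K\ge S_{k-1}$.

**Step 3: part (iii) for $K=S_{k-1}$.** Let $U\subset V_k$ be spanned by $1$ and the monomials $yF$ with $1\le e(F)\le k-1$. Its dimension is $K$. By (ii), applied with $\mathcal Y_{k-1}$ and $j=1$, evaluation sends $U$ onto $\mathbb R^K$. The same holds for $V_{k,1}$.

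The operator $D-1$ annihilates $V_{k,1}$. It is a bijection of $U$, since $U$ has no monomial of degree one. Hence $f\mapsto(f(x_a),(D-1)f(x_a))_a$ sends $V_{k,1}\oplus U$ onto $\mathbb R^{2K}$, and $J$ has rank $2K$.

**Step 4: from $K$ to $K+1$ in part (iii).** Fix a generic pair with $K\ge S_{k-1}$ communities. If $\dim\ker J\le1$, a suitable free point makes $J$ injective. Otherwise take linearly independent $f,f'\in\ker J$. It suffices to show that the polynomial $fDf'-f'Df$ is nonzero, because a free point where it does not vanish raises the rank by two.

Suppose it is zero. Then $f/f'$ is invariant under the scalings $x\mapsto tx$. Write $f=\varphi u$ and $f'=\varphi u'$, with $u,u'$ coprime. The identity $u(tx)u'(x)=u(x)u'(tx)$ shows that $u(x)$ divides $u(tx)$. So $u$ and $u'$ are homogeneous of a common degree $d$, and $d\ge1$ because $f,f'$ are independent.

The largest number of edges in a monomial is additive under products of polynomials. Thus $\varphi\in V_i$ and $u\in V_{k-i,d}$ for some $0\le i\le k-1$. By (i), Step 2 and (O2), $\varphi$ vanishes at no more than $S_i-1$ of the points, and $u$ at no more than $S_{k-1-i}-1$. Since $f$ vanishes at all of them,

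$$K\le S_i+S_{k-1-i}-2\le S_{k-1}-1.$$

The last inequality holds because $S_0=1$ and the increments of $(S_k)$ are nondecreasing, as $F\mapsto F^+$ is injective. This contradicts $K\ge S_{k-1}$. □

*Proof of Proposition 1.* Part (a) follows from Lemma A.1(i), and it implies $r\ge s$. By (a) and (A.1),

$$x_1,\dots,x_K\ \text{ are linearly independent in }\mathbb R^{\mathcal Y_{s+1}}.\tag{A.2}$$

So some linear form $l\in V_{s+1}$ equals one at every $x_a$. Then $f=l-1$ satisfies (3), and $r\le s+1$. If $2K\le S_s$, Lemma A.1(iii) shows that $J$ is onto, and $r=s$. This proves (b).

For (c), we have $2K>S_s$, so $J$ is generically injective on $V_s$. Put $\nu=S_s-K$ and

$$\mathcal N=\{(Df(x_a))_a:\ f\in V_s,\ f(x_a)=0\text{ for all }a\}.$$

The $K$ evaluation functionals can be completed to a basis of $V_s^*$ by some $\nu$ of the functionals $f\mapsto Df(x_a)$. By the symmetry used in (O2), generically any $\nu$ of them will do. Hence $\mathcal N$ projects bijectively onto any $\nu$ coordinates.

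Suppose that $\mathcal N$ contains a nonzero $z\ge0$. Then $z$ has fewer than $\nu$ zero coordinates, so some $z'\in\mathcal N$ equals one on all of them. For small $\epsilon>0$, the vector $z+\epsilon z'$ is strictly positive, which gives $r=s$.

If $r=s+1$, the subspace $\mathcal N$ therefore contains no nonzero nonnegative vector. By the theorem of Stiemke (1915), such a subspace is orthogonal to a strictly positive vector $p$. The functional $f\mapsto\sum_ap_aDf(x_a)$ then vanishes on the kernel of evaluation. It is thus a linear combination of the evaluation functionals, which yields $q$. □

## B Proof of Theorem 1

For probability vectors $p^0,p^1$ and $\epsilon\ge0$, put

$$\Delta(F)=\sum_a\{p^1_a(1+\epsilon)^{d(F)}-p^0_a\}\,g_F(a).$$

**Lemma B.1** (Matching label laws). *Let $(W,\pi)$ be regular and $j\in\{s,r\}$. There is $\epsilon_0\in(0,1/2]$ such that, for $0\le\epsilon\le\epsilon_0$, one can choose probability vectors $p^0,p^1$ with entries at least $c$, satisfying $\|p^1-p^0\|\le C\epsilon$ and*
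$$\Delta(F)=0\quad\text{whenever }e(F)\le j-1.$$
*For $j=s$, one can take $p^0=\pi$.*

*Proof.* Let $j=s$. By Proposition 1(a), the system

$$\sum_ap^1_ag_F(a)=(1+\epsilon)^{-d(F)}\sum_a\pi_ag_F(a),\qquad e(F)\le s-1,$$

has full row rank. It therefore has a solution $p^1=\pi+O(\epsilon)$. The equation for the one-vertex tree gives $\sum_ap^1_a=1$.

Let $j=r=s+1$, and take $(p,q)$ from Proposition 1(c), scaled so that $\sum_ap_a=1$. For $\epsilon=0$, use $p^0=p^1=p$. For $\epsilon>0$, consider

$$\sum_a\Big\{p'_a\,\frac{(1+\epsilon)^{d(F)}-1}{\epsilon}+q'_a\Big\}g_F(a)=0,\qquad e(F)\le s.$$

The coefficient matrix is within $O(\epsilon)$ of a matrix that has full row rank and annihilates $(p,q)$. So there is a solution $(p',q')=(p,q)+O(\epsilon)$, which we rescale so that $\sum_ap'_a=1$. The one-vertex tree gives $\sum_aq'_a=0$. Take $p^1=p'$ and $p^0=p'-\epsilon q'$. □

**Lemma B.2** (Information in one block). *Consider $\ell$ snapshots with $W^t=W$ and $\Lambda=\ell\lambda\le1$. The labels are drawn independently across nodes and are shared by the snapshots. For each node $i\ge2$, suppose that its label law is within $\zeta\le1/2$ of $\pi$ in each coordinate, and that $|\theta_i^t-1|\le\zeta$.*

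*Under $Q_0$, node 1 has degree parameter $1$ and label law $p^0$. Under $Q_1$, it has degree parameter $1+\epsilon$ and label law $p^1$. Here $p^0,p^1$ are as in Lemma B.1, and the other nodes are specified identically under both laws. The laws of the observed snapshots satisfy*
$$\chi^2(Q_1,Q_0)\le C\epsilon^2\big(\Lambda^j+\Lambda\zeta^2+\Lambda/n\big).$$

*Proof.* View the snapshots as one multigraph whose edges carry time stamps. Let $\mathcal C$ be the component of node 1, and let $d$ be the degree of node 1. Let $\mathcal O$ consist of $\mathcal C$, with its node names and time stamps, together with the labels of all nodes outside $\mathcal C$. Given $\mathcal O$, the remaining edges have the same law under both hypotheses. Therefore

$$\chi^2(Q_1,Q_0)\le\mathbb E_0\big[\mathbb E_0(\Gamma-1\mid\mathcal O)^2\big],\tag{B.1}$$

where $\Gamma$ is the likelihood ratio of all labels and edges. With $P^t_{1i}$ computed under $Q_0$,

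$$\Gamma=\frac{p^1_{c_1}}{p^0_{c_1}}(1+\epsilon)^d\prod_{(i,t):A^t_{1i}=0}\Big(1-\frac{\epsilon P^t_{1i}}{1-P^t_{1i}}\Big).$$

In particular, $|\Gamma-1|\le C\epsilon2^d$.

**Step 1: large or cyclic components.** Let $\mathcal E$ be the event that $\mathcal C$ is not a tree with at most $j-1$ edges. On $\mathcal E$, node 1 lies in a tree with $j$ edges, or in a connected subgraph with $v$ vertices and $v$ edges for some $2\le v\le j$. A double edge counts as a cycle.

Condition on the labels. Weighting the law by $4^d$ multiplies the total mass by at most $e^{C\Lambda}$. After normalisation, the edges remain independent and their probabilities are multiplied by at most $4$. A union bound over the subgraphs just described gives

$$\mathbb E_0(4^d1_{\mathcal E})\le C(\Lambda^j+\Lambda^2/n).$$

The event $\mathcal E$ is determined by $\mathcal O$. By Jensen's inequality, it contributes at most $C\epsilon^2(\Lambda^j+\Lambda/n)$ to (B.1).

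**Step 2: small trees.** Suppose that $\mathcal C$, rooted at node 1, has shape $F$ with $k=e(F)\le j-1$. Put

$$\xi=\zeta+n^{-1}+\max_a\big|n^{-1}\#\{i\notin\mathcal C:c_i=a\}-\pi_a\big|.$$

The probability that all other edges touching $\mathcal C$ are absent is

$$\exp\Big\{-\Lambda\sum_{v\in\mathcal C}w_{c_v}+O(\Lambda\xi)\Big\}.$$

Let $\tilde g_F$ be (2) with each $\pi_a$ replaced by $\pi_ae^{-\Lambda w_a}$. Summing over the hidden labels in $\mathcal C$ gives

$$Q_0(c_1=a\mid\mathcal O)=z_F^{-1}\,p^0_ae^{-\Lambda w_a}\tilde g_F(a)+O(\xi),$$

where $z_F\asymp1$ is the normalising constant. For $k=0$ the error is $O(\Lambda\xi)$, since the absent edges are its only source. Likewise,

$$\Gamma=\Gamma_{c_1}+O(\epsilon\Lambda\xi),\qquad\Gamma_a=\frac{p^1_a}{p^0_a}(1+\epsilon)^{d(F)}e^{-\epsilon\Lambda w_a}=1+O(\epsilon).$$

It follows that

$$\mathbb E_0(\Gamma-1\mid\mathcal O)=z_F^{-1}\Phi_F+O(\epsilon\xi),\tag{B.2}$$

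with error $O(\epsilon\Lambda\xi)$ when $k=0$. Here

$$\Phi_F=\sum_a\big\{p^1_a(1+\epsilon)^{d(F)}e^{-(1+\epsilon)\Lambda w_a}-p^0_ae^{-\Lambda w_a}\big\}\tilde g_F(a).$$

Expand all the exponentials, including those in $\tilde g_F$. Multiplying a summand of (2) by $w_{c_v}$ amounts to attaching a leaf at $v$. Hence

$$\Phi_F=\sum_{m\ge0}\frac{(-\Lambda)^m}{m!}\sum_{v_1,\dots,v_m\in F}\Delta(F_{v_1,\dots,v_m}),$$

where $F_{v_1,\dots,v_m}$ is $F$ with a new leaf at each listed vertex. The terms with $k+m\le j-1$ vanish by Lemma B.1. Every tree $F'$ satisfies $|\Delta(F')|\le\epsilon C^{e(F')+1}$. Thus $|\Phi_F|\le C\epsilon\Lambda^{j-k}$.

Given all labels, the shape $F$ has probability at most $C\Lambda^k$. Replacing the count in $\xi$ by the count over all nodes $i\ge2$ changes $\xi$ by $O(1/n)$. By independence of the labels,

$$\mathbb E_0\big(\xi^2\,1\{\mathcal C\cong F\}\big)\le C\Lambda^k(\zeta^2+1/n).$$

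By (B.2), the shape $F$ contributes at most $C\epsilon^2\{\Lambda^{2j-k}+\Lambda(\zeta^2+1/n)\}$ to (B.1). Summing over the finitely many shapes completes the proof. □

*Proof of Theorem 1.* Fix a smooth function $\phi$ with values in $[0,1]$, support in $[-1/2,1/2]$ and $\phi(0)=1$. For $\ell/T\le h\le1$, put

$$\delta=c_1h^\beta,\qquad\epsilon_t=\delta\,\phi\Big(\frac{t-t_0}{Th}\Big).$$

For small $c_1$, the curves $1\pm\epsilon_t$ satisfy Assumption 1 and $\delta\le\epsilon_0$. Let $\bar\epsilon_t$ be the value of $\epsilon$ at the first time point of the block containing $t$. Labels will be drawn independently across nodes and blocks. In each block, $p^0$ and $p^1$ are the laws given by Lemma B.1 for $\bar\epsilon_t$.

A node has *type 0* if its degree parameter is $1$ and its label law is $p^0$. It has *type 1* if its degree parameter is $1+\epsilon_t$ and its label law is $p^1$.

**Step 1: changing the type of one node.** Suppose that the other nodes satisfy the conditions of Lemma B.2. At most $3Th/\ell$ blocks are affected by the change. Replacing $\epsilon_t$ by $\bar\epsilon_t$ in the degree parameter of a type 1 node costs at most

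$$C\lambda\sum_t(\epsilon_t-\bar\epsilon_t)^2\le C\lambda\,Th\Big(\frac{\delta\ell}{Th}\Big)^2\le C\delta^2$$

in squared Hellinger distance $H^2$, as one sees by conditioning on the labels. Now apply Lemma B.2 to each affected block, and use $T\lambda\le n$. The laws of the full data under the two types satisfy

$$H^2\le C\delta^2\{1+Th\lambda(\Lambda^{j-1}+\zeta^2)\}.\tag{B.3}$$

**Step 2: the nodewise bound.** Take $j=r$. Give all nodes other than node 1 degree parameter $1$ and label law $\pi$, so that $\zeta=0$. Choose

$$h=\min\{1,(T\lambda\Lambda^{r-1})^{-1/(2\beta+1)}\}.$$

Since $T\lambda\le T/\ell$, we have $h\ge\ell/T$. By (B.3), the two types of node 1 give $H^2\le Cc_1^2$.

Under both hypotheses, $\mathbb E\mu^t_{a,k}=\pi_a+O(1/n)$ for $k=0,1$. By Hoeffding's inequality and a union bound, Assumption 3 holds with probability $1-O(n^{-2})$. Condition the label laws on this event. For small $c_1$, the resulting laws of the data are within total variation distance $1/2$. Their values of $\theta_1^{t_0}$ differ by $\delta$. Le Cam's two-point inequality (Tsybakov, 2009, Chapter 2) gives (4).

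**Step 3: the averaged bound.** Take $j=s$, so that $p^0=\pi$. Divide the nodes into $\lfloor n/4\rfloor$ quadruples, and give any remaining nodes type 0. The four nodes of a quadruple receive the following degree parameters and label laws:

$$(1,\pi),\qquad(1+\epsilon_t,\,p^1),\qquad(1-\epsilon_t,\,p^1),\qquad(1,\,3\pi-2p^1).$$

The last law is a probability vector for small $c_1$. One bit per quadruple specifies whether its first two nodes are exchanged.

The four laws sum to $4\pi$, both with and without weighting by the degree parameters. Assumption 3 therefore holds with probability $1-O(n^{-2})$ for every choice of the bits, and we condition on it as before.

Flipping one bit changes the types of two nodes. Pass through the configuration in which both have type 0, and apply (B.3) twice with $\zeta=C\delta$. With

$$h=\min\big\{1,\ (T\lambda)^{-1/(4\beta+1)},\ (T\lambda\Lambda^{s-1})^{-1/(2\beta+1)}\big\}\ge\ell/T,$$

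this gives $H^2\le Cc_1^2$ before conditioning. For small $c_1$, adjacent hypotheses are thus within total variation distance $1/2$. Each bit changes two coordinates of $\theta^{t_0}$ by $\delta$. Assouad's lemma (Tsybakov, 2009, Chapter 2) gives $\mathcal R_{\rm av}\gtrsim\delta^2$, which is (5). □

## C Proof of Theorem 2

For a rooted tree $F$, define

$$N_F^t(i)=\lambda^{-e(F)}\sum_\sigma\prod_{uv\in E(F)}A^t_{\sigma(u)\sigma(v)},\qquad\bar N_F^t=\frac1n\sum_iN_F^t(i).$$

The sum is over injections $\sigma$ of the vertices of $F$ into $\{1,\dots,n\}$ that send the root to $i$.

Let $g_F^t(a)$ be (2) with $W$ replaced by $W^t$ and $\pi_{c_v}$ replaced by $\mu^t_{c_v,\deg(v)}$. This is again multiplicative under gluing. From now on, points have coordinates in $\mathcal Y=\mathcal Y_{s+1}$. Put $x_a^t=(g_F^t(a))_{F\in\mathcal Y}$. Assumptions 1–3 give $x_a^t=x_a+O(b+\eta_n)$, with a constant depending only on $(W,\pi)$.

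**Lemma C.1** (Moments of tree counts). *Let $k=e(F)\le3s+3$ and $i\ne i'$. Then*
$$\mathbb EN_F^t(i)=(\theta_i^t)^{d(F)}g_F^t(c_i^t)+O(1/n),\qquad\mathbb EN_F^t(i)^2\lesssim\lambda^{-k},\qquad\mathbb EN_F^t(i)^4\lesssim\lambda^{-3k},$$
$$|\mathrm{Cov}(N_F^t(i),N_F^t(i'))|\lesssim\lambda^{-k}/n,\qquad\mathbb E(\bar N_F^t-\mathbb E\bar N_F^t)^4\lesssim\lambda^{-3k}/n^2.$$

*Proof.* For the mean, adding the $O(n^{k-1})$ non-injective maps to the sum of products of the $P^t_{ij}$ gives the main term.

For the other bounds, expand into tuples of embeddings. If their union has $v$ vertices and $e\ge k$ edges, the corresponding raw or centred moment is at most $C(\lambda/n)^e$ in absolute value.

- For the raw moments, the union is connected and contains $i$. So $e\ge v-1$, and there are $O(n^{v-1})$ choices. The total is $O(\lambda^k)$.
- For the covariance, only embeddings sharing an edge contribute. The union is connected and contains $i$ and $i'$. The total is $O(\lambda^k/n)$.
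- For the centred fourth moment, each embedding must share an edge with another. The union has at most two components, so $e\ge v-2$. The total is $O(n^2\lambda^k)$.

Dividing by the normalising factors gives the claims. □

The next lemma estimates the points $x_a^t$ from a single snapshot. It identifies them through third moments, as is usual for latent variable models (Anandkumar et al., 2014).

**Lemma C.2** (Calibration). *Let $\mathcal B$ be a sufficiently small closed ball around $(x_1,\dots,x_K)$. Assume (6), and let $b$ be small enough. Then $x^t=(x_a^t)_a\in\mathcal B$, and there is an estimator $\hat x^t\in\mathcal B$, computed from $A^t$, such that*
$$\mathbb E\big[\|\hat x^t-x^t\|^2N_F^t(i)^2\big]\lesssim1/T\qquad\text{for all }i\text{ and all }F\text{ with }e(F)\le s+1.$$

*Proof.* For $z=(z_1,\dots,z_K)$ and $\nu\in\mathbb R^K$, define

$$\Psi(z,\nu)=\Big(\sum_a\pi_az_a,\ \sum_a\nu_az_a^{\otimes3}\Big).$$

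We show that its derivative at $(x,\pi)$ is injective. By (A.2), we may choose coordinates in which the $x_a$ are the first $K$ basis vectors. Let $(\dot z,\dot\nu)$ be in the kernel. For $j\ne a$, the $(j,a,a)$ entry of the derivative of the tensor is $\pi_a\dot z_{a,j}$. So $\dot z_a$ is a multiple of $x_a$. The first component of $\Psi$ then forces $\dot z=0$, and the diagonal of the tensor forces $\dot\nu=0$.

Consequently, $\Psi$ is bi-Lipschitz on $\mathcal B\times\mathcal B'$ for small closed balls $\mathcal B$ and $\mathcal B'$ centred at $x$ and $\pi$. For small $b$, this set contains $(x^t,\mu^t_{\cdot,3})$.

Let $\hat\Psi$ collect the statistics $\bar N^t_F$ and $\bar N^t_{F_1F_2F_3}$, for $F,F_1,F_2,F_3\in\mathcal Y$. Lemma C.1 and Assumption 3 give

$$\big\|\hat\Psi-\Psi(x^t,\mu^t_{\cdot,3})\big\|_{L^4}\lesssim\eta_n+n^{-1/2}\lambda^{-9(s+1)/4}.$$

Let $(\hat x^t,\hat\nu)$ minimise $\|\hat\Psi-\Psi(z,\nu)\|$ over $\mathcal B\times\mathcal B'$. Then $\|\hat x^t-x^t\|_{L^4}$ obeys the same bound. Also $\|N^t_F(i)\|_{L^4}\lesssim\lambda^{-3(s+1)/4}$. By the Cauchy–Schwarz inequality, the expectation in the statement is at most $C(\log n)/(n\lambda^{6s+6})$. This is $O(1/T)$ by (6). □

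*Proof of Theorem 2(a).* **Step 1: the estimating function.** Take $f\in V_r$ satisfying (3). For $z\in\mathcal B$, let

$$f_z=\sum_F\alpha_F(z)F$$

be the orthogonal projection of $f$, in the basis of trees, onto the elements of $V_r$ that vanish at $z_1,\dots,z_K$. Evaluation on $V_r$ is onto at $z=x$. After shrinking $\mathcal B$, the coefficients $\alpha_F$ are therefore Lipschitz on $\mathcal B$, and $f_x=f$.

By (3) and continuity, we can choose $\mathcal B$ and then $b_0\le1/6$ so that the following holds. Each function

$$\psi_t(v)=f_{x^t}\big(v\,\theta_1^t\,x^t_{c_1^t}\big)$$

has derivative in $[c,C]$ for $|v-1|\le3b$, and vanishes at $v=1/\theta_1^t$. Its empirical version is

$$\hat\psi_t(v)=\sum_F\alpha_F(\hat x^t)\,v^{d(F)}N_F^t(1).$$

**Step 2: local polynomial fitting.** Let $h$ be small and $Th$ large. Let $I=\{t:|t-t_0|\le Th\}$, $m=|I|\asymp Th$ and $u_t=(t-t_0)/(Th)$. Identify a polynomial $q$ of degree at most $\bar\beta$ with its coefficient vector. The points $u_t$ form a fine grid in an interval of length at least $1/2$, so

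$$m^{-1}\sum_{t\in I}q(u_t)^2\asymp\|q\|^2.\tag{C.1}$$

Let $\mathcal Q$ be the set of such polynomials with $|q-1|\le3b$ on $[-1,1]$. Define

$$\hat U(q)=m^{-1}\sum_{t\in I}\hat\psi_t(q(u_t))\,(1,u_t,\dots,u_t^{\bar\beta})^\top,$$

and define $U(q)$ in the same way with $\psi_t$. Let $\hat q$ minimise $\|\hat U(q)\|$ over $\mathcal Q$, and put $\hat\theta_1=1/\hat q(0)$.

Step 1 and (C.1) give $\langle U(q)-U(q'),q-q'\rangle\ge c\|q-q'\|^2$ on $\mathcal Q$. Let $q^*$ be the Taylor polynomial of $1/\theta_1$ at $t_0/T$, written in the variable $u$. For small $h$ it lies in $\mathcal Q$, and $|q^*(u_t)-1/\theta_1^t|\lesssim h^\beta$. Hence $\|U(q^*)\|\lesssim h^\beta$. Since $\|\hat U(\hat q)\|\le\|\hat U(q^*)\|$,

$$|\hat\theta_1-\theta_1^{t_0}|\lesssim\|\hat q-q^*\|\lesssim h^\beta+\sup_{q\in\mathcal Q}\|\hat U(q)-U(q)\|.$$

**Step 3: the stochastic term.** By Lemma C.2, replacing $\hat x^t$ by $x^t$ changes $\hat U$ by $O(T^{-1/2})$ in $L^2$, uniformly over $\mathcal Q$. After this replacement, the mean of $\hat U(q)$ is $U(q)+O(1/n)$ by Lemma C.1.

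Expand the powers of $q$. Each coordinate of the centred part is a linear combination, with uniformly bounded coefficients, of the finitely many variables

$$m^{-1}\sum_{t\in I}u_t^j\,\alpha_F(x^t)\{N_F^t(1)-\mathbb EN_F^t(1)\},\qquad j\le(r+1)\bar\beta,\quad e(F)\le r.$$

The snapshots are independent, so each variable has variance $O(1/(m\lambda^r))$. Altogether,

$$\mathbb E(\hat\theta_1-\theta_1^{t_0})^2\lesssim h^{2\beta}+(Th\lambda^r)^{-1}.\tag{C.2}$$

If $T\lambda^r$ is large, take $h=(T\lambda^r)^{-1/(2\beta+1)}$. Otherwise the constant estimator $1$ attains the bound. □

*Proof of Theorem 2(b).* We may assume that $T\lambda$ is large. Take $h=(T\lambda)^{-1/(4\beta+1)}$. Remove $t_0$ from the window $I$, and let $m=|I|$. Put

$$\tau=(m\lambda)^{-1/2}\asymp h^{2\beta}.$$

We must show that $\mathcal R_{\rm av}\lesssim\tau$. If $\tau<\lambda^s$, this follows from (C.2), because $(Th\lambda^r)^{-1}\asymp\tau^2\lambda^{1-r}\le\tau$. So assume $\tau\ge\lambda^s$. Then (6) gives $m\rho\le T/n\le\tau$.

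**Step 1: the aggregated network.** Let $M$ be the $n\times n$ matrix with entries

$$M_{ij}=m^{-1}\sum_{t\in I}\theta_i^t\theta_j^tW^t_{c_i^tc_j^t}.$$

For small $b$, all $W^t-c\,\mathbf 1\mathbf 1^\top$ are positive semidefinite. Hence $M$ is positive semidefinite, $\mathrm{tr}\,M\le Cn$, and

$$z^\top Mz\ge\frac cm\sum_{t\in I}\langle z,\theta^t\rangle^2\qquad\text{for all }z\in\mathbb R^n.\tag{C.3}$$

Let $G_{ij}=\max_{t\in I}A^t_{ij}$. For $i\ne j$, we have $\mathbb EG_{ij}=m\rho M_{ij}\{1+O(m\rho)\}$. Therefore $\|\mathbb EG/(m\rho)-M\|\le C(1+nm\rho)\le Cn\tau$ in operator norm.

We use Theorem 2.1 of Le, Levina and Vershynin (2017). For a graph $G$ with independent edges, put $d=n\max_{ij}\mathbb EG_{ij}$. With probability at least $1-1/n$, deleting the edges at any set of at most $10n/d$ vertices leaves a graph $G'$ with

$$\|G'-\mathbb EG\|\le C(\sqrt d+\sqrt{d'}),$$

where $d'$ is the maximal degree of $G'$.

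Here $d\le d_+:=C_0m\lambda$ for a known constant $C_0$. Delete the edges at all vertices of degree greater than $2d_+$. By the Chernoff and Markov inequalities, there are more than $10n/d$ such vertices with probability at most $d_+e^{-d_+/3}\le C\tau$. Thus $\hat M=G'/(m\rho)$ satisfies

$$\|\hat M-M\|\le C_1n\tau$$

on an event $\mathcal G$ of probability at least $1-C\tau$.

Let $\Pi$ be the orthogonal projection onto the eigenvectors of $\hat M$ with eigenvalues above $2C_1n\tau$. On $\mathcal G$, Weyl's inequality and the trace bound give $\mathrm{rank}\,\Pi\le C/\tau$. Also $z^\top Mz\le3C_1n\tau\|z\|^2$ whenever $\Pi z=0$.

**Step 2: approximation error.** By (C.1), there are weights $\omega_t=O(1/m)$, $t\in I$, such that $\sum_t\omega_tq(u_t)=q(0)$ for all polynomials $q$ of degree at most $\bar\beta$. Then $v=\sum_t\omega_t\theta^t$ satisfies $\|v-\theta^{t_0}\|_\infty\lesssim h^\beta$.

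Put $z=v-\Pi v$. On $\mathcal G$, the Cauchy–Schwarz inequality and (C.3) give

$$\|z\|^4=\langle z,v\rangle^2\le Cz^\top Mz\le Cn\tau\|z\|^2.$$

Hence $\|\theta^{t_0}-\Pi\theta^{t_0}\|^2\lesssim n\tau$ on $\mathcal G$.

**Step 3: the estimator.** For $z\in\mathcal B$, let $\gamma(z)\in\mathbb R^{\mathcal Y}$ be the vector of least norm with $\langle\gamma(z),z_a\rangle=1$ for all $a$. By (A.2), it is Lipschitz in $z$ when $\mathcal B$ is small. Put

$$Y_i=\sum_{F\in\mathcal Y}\gamma_F(\hat x^{t_0})N_F^{t_0}(i).$$

Lemmas C.1 and C.2 give $Y=\theta^{t_0}+\xi+\xi'$, where $\mathbb E\|\xi'\|^2\lesssim n/T\le n\tau$ and

$$\xi_i=\sum_{F\in\mathcal Y}\gamma_F(x^{t_0})\{N_F^{t_0}(i)-\mathbb EN_F^{t_0}(i)\}.$$

Bounding row sums with Lemma C.1 shows that $\|\mathrm{Cov}(\xi)\|\lesssim\lambda^{-s-1}$, which is at most $n/T$ by (6). Since $t_0\notin I$, the vector $\xi$ is independent of $\Pi$ and $\mathcal G$. Using $\tau^2\ge1/T$, we obtain

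$$\mathbb E\big(\|\Pi\xi\|^21_{\mathcal G}\big)\lesssim\frac{n}{T\tau}\le n\tau.$$

Let $\hat\theta$ be $\Pi Y$ with its coordinates truncated to $[1-b,1+b]$. Truncation does not increase the error. The bounds above control the risk on $\mathcal G$, and the loss is bounded on the complement, which has probability $O(\tau)$. Thus $n^{-1}\mathbb E\|\hat\theta-\theta^{t_0}\|^2\lesssim\tau$. □
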